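# The Optimal Dimension Exponent for Feature Screening by Mutual Information over Hölder Densities

Claude

*Autonomous unpublished manuscript*

Mutual information is a natural utility for model-free feature screening. Zhou, Wang, and Huang stated that predictors whose mutual information with the response is at least of order $n^{-\tau}$ can be screened when $\log p$ is of order up to $n^{1-2\tau}$. In this paper, we determine the optimal exponent when each predictor and the response have a joint density in a known Hölder ball of sufficiently large radius. The smoothness is arbitrary, the densities may vanish, and the variables may be continuous or categorical. For two scalar continuous variables and smoothness two, with the remaining predictors independent of the response, the exponent is $\min\{1-\tau,\,2-3\tau\}$. In general it has three linear pieces. We also determine how much information the remaining predictors may carry. The upper and lower bounds on the required signal agree up to powers of $\log n$.

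## 1. Introduction

In many data sets the number $p$ of predictors far exceeds the sample size $n$, and most predictors must be discarded before a model is fitted. Fan and Lv [1] introduced sure independence screening for this purpose. Fan and Song [2] extended it to generalized linear models, and Fan et al. [3] to additive models. Model-free procedures include those of Li et al. [4], Cui et al. [5], and Huang et al. [6].

Zhou et al. [7] proposed MI-SIS, which ranks the predictors by kernel estimates of their mutual information $w_k$ with the response. Their Theorem 1 states that
$$P\Big(\max_k|\widehat w_k-w_k|\ge cn^{-\tau}\Big)\le O(p)\exp(-C_1n^{1-2\tau}). \tag{1}$$
It deduces that an active set $D$ with $\min_{k\in D}w_k\ge2cn^{-\tau}$ is retained with probability $1-O(|D|\exp(-C_1n^{1-2\tau}))$. For Hölder densities bounded away from zero, the concentration inequalities of Liu et al. [8] and Singh and Póczos [9] lead to the same exponent $1-2\tau$. For densities that may vanish, Han et al. [10] obtained minimax rates of entropy estimation for smoothness at most two. These results concern additive estimation error, and none reaches signals below $n^{-1/2}$.

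Weaker signals are studied in independence testing. Berrett and Samworth [11] proposed a test based on mutual information. Berrett et al. [12] and Kim et al. [13] found optimal $L^2$ separation rates for smooth densities at fixed error probabilities. On finite alphabets, separation in mutual information is treated in [14, 15], and very small error probabilities under total variation separation in [16]. Null hypotheses that hold only approximately are treated in [17, 18]. Screening combines these difficulties: the signal is a mutual information, the density may vanish, errors must have probability about $1/p$, and unimportant predictors need not be exactly independent of the response.

In this paper, we solve this combined problem up to logarithmic factors, for Hölder densities of known smoothness and radius. Theorem 1 gives a screening procedure, and Theorem 2 shows that no procedure attains a better exponent when the radius is large enough. Table 1 displays the result for smoothness two, a quantitative form of the second-derivative assumption in [7]. To our knowledge, this boundary has not been determined before. Its third piece, which produces the limit $20/27$, arises because regions of very low marginal density cannot be located from the data.

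**Table 1.** Exponent $\xi$ of the admissible dimension $\log p=n^\xi$, for scalar variables, smoothness two, and unimportant predictors independent of the response. The exponent stated in [7] is $1-2\tau$, for $\tau<1/2$.

| Predictor and response | Optimal exponent | Positive when |
|---|---|---|
| Both continuous | $\min\{1-\tau,\ 2-3\tau\}$ | $\tau<2/3$ |
| One continuous, one categorical | $\min\{1-\tau,\ 10/3-9\tau/2\}$ | $\tau<20/27$ |
| Both categorical | $1-\tau$ | $\tau<1$ |

Several of our tools come from earlier work. Quadratic statistics and random-sign priors are classical [19]. Reweighting by preliminary marginal estimates is a continuous analogue of the flattening of Diakonikolas and Kane [20]. Our regularized weight is a variant of Lewis's change of density [21], obtained by a contraction as in Cohen and Peng [22]. The likelihood and Hellinger estimates follow Wong and Shen [23]. The lower bounds adapt the masking of light atoms by heavy ones [20, 24] and moment matching [10, 25, 26].

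Section 2 presents the procedure and the theorems. Section 3 works out examples, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Independence Screening Using a Weighted Information Index

### 2.1. Mutual Information and the Marginal Index

The predictors take values in $\mathcal X$ and the response in $\mathcal Y$. Each of these spaces is either a unit cube, of dimension $d_X$ or $d_Y$, or a fixed finite set with at least two points, whose dimension is taken to be zero. Densities and integrals refer to the uniform probability measures. Put
$$d=d_X+d_Y,\qquad d_*=\max(d_X,d_Y).$$

For $s>0$, let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H(s,B)$ consists of the functions whose derivatives of orders $0,\dots,\ell$ in the continuous coordinates are bounded by $B$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $B$. Constants $c,C$ depend only on $s,B,\mathcal X,\mathcal Y$, and $n$ is always large enough in terms of these.

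For a pair $(X,Y)$ with density $f$, write $q=f_X\otimes f_Y$ for the product of its marginals. The mutual information and the squared Hellinger distance on a set $A$ are
$$w=\int f\log\frac fq,\qquad H_A^2(v,v')=\int_A(\sqrt v-\sqrt{v'})^2 .$$
We omit $A$ when it is the whole space, and we omit the arguments when they are $(f,q)$. Set $L=\log n$, $\delta_n=n^{-s/(s+d)}$, and
$$r_n(t)=\max\left\{\frac tn,\ \Big(\frac{\sqrt t}{n}\Big)^{\frac{2s}{2s+d}},\ \Big(\frac{\sqrt t}{n^{1+s/(s+d_*)}}\Big)^{\frac{2s}{4s+d}}\right\}. \tag{2}$$

For a dyadic number $h=2^{-j}$, an *$h$-cell* is a dyadic cube of side $h$ in the continuous coordinates, with any categorical coordinates held fixed. Its measure is denoted by $|Q|$. Let $V$ be the space of polynomials of degree at most $\ell$ in the continuous coordinates. For a positive weight $g$ on a cell $Q$, define
$$\|P\|_g^2=\int_Q\frac{P^2}{g},\qquad \sigma_g(z)=\sup\{|P(z)|:P\in V,\ \|P\|_g\le1\}.$$
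Given a bounded $g_0\ge0$ and $\eta>0$, let $\mathcal R_\eta g_0$ be the solution, provided by Lemma A.2, of
$$g=g_0+\sqrt\eta\,\sigma_g. \tag{3}$$

Fix a confidence parameter $t\in[L,n]$. We construct the index in four steps. The constants $A_1,A_2,A_3$ are fixed in the Appendix.

*Step 1 (splitting).* Let $N=n/18$. Draw six independent Poisson$(N)$ sample sizes. From disjoint parts of the data, form three samples $\Phi_0,\Phi_1,\Phi_2$ from $f$ and three samples $\Psi_0,\Psi_1,\Psi_2$ from $q$. A point from $q$ takes $X$ from one observation and $Y$ from another. If more than $n$ observations are needed, set the statistics (5) and (6) below to zero.

*Step 2 (local density estimates).* Estimate each $v\in\{f,q,f_X,f_Y\}$ from, respectively, $\Phi_0$, $\Psi_0$, and the two projections of $\Phi_0$. If $v$ has $d'$ continuous coordinates, let $b_{d'}$ be the largest dyadic number not exceeding $(L/n)^{1/(s+d')}$. Call the $b_{d'}$-cells *blocks*. On each block $Q$, let $\widehat v$ maximize
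$$\sum_{Z\in Q}\log P(Z)-N\int_QP$$
over the polynomials $P\in V$ that are positive on the closure of $Q$ and have coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. The sum runs over the sample points. Define the envelope $\bar v=A_2\mathcal R_{L/n}\widehat v$ on each block. Put $\delta=b_d^s$ and $\lambda=b_{d_*}^s$, so that $\lambda\le\delta$.

*Step 3 (strong blocks).* Call a block $Q$ of $\mathcal X\times\mathcal Y$ *strong* if $H_Q^2(\widehat f,\widehat q)>16A_1L/n$. Let $T_0$ be the sum of $H_Q^2(\widehat f,\widehat q)$ over the strong blocks, and let $W$ be the union of the other blocks.

*Step 4 (weighted quadratic statistics).* Call a dyadic $h$ *admissible* if $Lr_n(t)\le h^s\le\delta$. For such $h$, define on each $h$-cell $Q$
$$\Lambda_h=\max(h^s,\lambda),\qquad \eta=\Lambda_h|Q|,\qquad G=\mathcal R_\eta\Big(\bar f_X\otimes\bar f_Y+\frac{\Lambda_h}{\delta}\bar f\Big). \tag{4}$$
Let the vector $\phi$ list an orthonormal basis of $V$ for $\|\cdot\|_G$ on $Q$, and put
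$$Z_Q^{(j)}=\frac1N\int_Q\frac\phi G\,d(\Phi_j-\Psi_j)\quad(j=1,2),\qquad U_Q=\langle Z_Q^{(1)},Z_Q^{(2)}\rangle .$$
Truncate each $U_Q$ to $[-M,M]$, where $M=A_3L^2/(n^2\eta)$. Let $T_h$ be the positive part of the sum of the truncated values over $Q\subset W$.

The marginal index is
$$\widehat u=\min\Big\{1,\ T_0+\delta,\ T_0+\min_{h\text{ admissible}}\big(T_h+\sqrt{\Lambda_hT_h}+h^s\big)\Big\}, \tag{5}$$
where an empty minimum is $+\infty$. The index is used for ranking and is not an additive estimate of $w$. For comparison with (1), we also define
$$\widehat w=\frac1N\int\log\frac{\widetilde f}{\widetilde f_X\otimes\widetilde f_Y}\,d\Phi_1,\qquad \widetilde v=\frac{\widehat v+1/n}{\int(\widehat v+1/n)}, \tag{6}$$
and truncate $\widehat w$ to $[0,L]$.

### 2.2. A Ranking and Screening Procedure and Its Optimality

Let $w_k,\widehat u_k,\widehat w_k$ be these quantities for $(X_k,Y)$, based on $n$ independent copies of $(X_1,\dots,X_p,Y)$. Let $D$ be the set of predictors to be retained, for instance the active set of [7]. For $0\le\beta<\alpha$, we use the following conditions.

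(C1) Each pair $(X_k,Y)$ has a density in $\mathcal H(s,B)$, with $s$ and $B$ known.

(C2) $\min_{k\in D}w_k\ge\alpha$.

(C3) At most $m$ predictors have $w_k>\beta$.

No positive lower bound on a density is assumed, and the dependence among the predictors is arbitrary. With $C_1$ as in Theorem 1, define
$$\widehat D=\{k:\widehat u_k\ge\alpha/(2C_1L)\},\qquad \widehat D^*=\{k:\widehat u_k\text{ is among the }m\text{ largest}\}.$$

**Theorem 1 (Sure Screening Property).** *Assume (C1), and let $L\le t\le n$. There are constants $C_1,C_2$ with the following properties.*

*(i) For each $k$, with probability at least $1-e^{-t}$,*
$$\frac{w_k}{C_1L}-\frac tn\ \le\ \widehat u_k\ \le\ C_1L\big\{r_n(t)+\sqrt{\delta_nw_k}+w_k\big\} \tag{7}$$
*and*
$$|\widehat w_k-w_k|\le C_1\Big\{\min(1,L\sqrt{w_k})\sqrt{t/n}+Lt/n+L^2\delta_n\Big\}. \tag{8}$$

*(ii) If (C2) and (C3) also hold and*
$$\alpha\ge C_2L^2\big\{r_n(t)+\sqrt{\delta_n\beta}+\beta\big\}, \tag{9}$$
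*then*
$$P(D\subseteq\widehat D)\ge1-|D|e^{-t},\qquad P\big(D\subseteq\widehat D\subseteq\widehat D^*\cap\{k:w_k>\beta\}\big)\ge1-pe^{-t}.$$

For $0<\tau<\min\{1/2,s/(s+d)\}$, taking $t$ to be a small multiple of $n^{1-2\tau}$ in (8) gives (1) for the estimator (6). For predictors with $w_k=O(n^{-\tau})$, the same accuracy holds with $t$ of order $n^{1-\tau}/L^2$. The main assertion is (7), which remains informative for signals below $\delta_n$.

**Theorem 2 (Lower Bound).** *There are $B_0,c>0$ and $\varepsilon_n\to0$, depending only on $s,\mathcal X,\mathcal Y$, with the following property. Suppose that $B\ge B_0$, $n\le p\le e^n$, and*
$$0\le\beta<\alpha\le c\max\big\{r_n(\log p),\ \sqrt{\delta_n\beta}/L^2\big\}. \tag{10}$$
*Then, for every possibly randomized screening rule $\widetilde D$, there are a distribution and a set $D$ satisfying (C1)–(C3), with $|D|=m=1$, such that*
$$P\big(D\subseteq\widetilde D,\ |\widetilde D|\le\sqrt p\big)\le\varepsilon_n .$$

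When the first term attains the maximum in (10), the other predictors in this distribution are independent of $(X_D,Y)$. In that case $D$ is also the active set in the sense of [7].

For $n\le p\le e^{n/2}$ and $t=2\log p$, the sufficient and the necessary signal levels differ by a factor $O(L^2)$ when $\beta=0$, and $O(L^4)$ in general. On the polynomial scale they coincide. Define
$$\xi^*(\tau)=\min\Big\{1-\tau,\ \ 2-\Big(2+\frac ds\Big)\tau,\ \ 2+\frac{2s}{s+d_*}-\Big(4+\frac ds\Big)\tau\Big\}. \tag{11}$$
The minimum passes from the first term to the second at $\tau=s/(s+d)$, and to the third at $\tau=s/(s+d_*)$.

**Corollary 1.** *Let $p=\lfloor\exp(n^\xi)\rfloor$ with $0<\xi\le1$. Let $\alpha\asymp n^{-\tau}$ and $\beta=n^{-\tau_0}$ with $0<\tau<\tau_0\le\infty$.*

*(a) Suppose that $\xi<\xi^*(\tau)$ and $\tau_0>2\tau-s/(s+d)$. Take $t=n^{\xi'}$ with $\xi<\xi'<\xi^*(\tau)$. Then, uniformly under (C1)–(C3), $P(D\subseteq\widehat D)\ge1-|D|\exp(-n^{\xi'})$ for large $n$, and $P(D\subseteq\widehat D^*)\to1$.*

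*(b) Suppose that $\xi>\xi^*(\tau)$ or $\tau_0<2\tau-s/(s+d)$, and that $B\ge B_0$. Then, for every rule selecting at most $\sqrt p$ predictors, the worst-case probability of retaining $D$ tends to zero.*

**Remark 1.** Part (a) extends to continuous coordinates ranging over $\mathbb R$, if the Hölder bound holds on the whole space and the tails are uniformly sub-Gaussian, as in condition (C4) of [7]. One first applies $z\mapsto\frac12+\frac1\pi\arctan z$ to each such coordinate and then uses a slightly smaller $s$.

## 3. Examples

We take $s=2$ and $\beta=0$ unless stated otherwise. In Examples 1–3 the variables are scalar, and $\xi^*(\tau)=1-\tau$ throughout the range $\tau<1/2$ of [7].

*Example 1* (both $X$ and $Y$ are continuous). Here $d=2$ and $d_*=1$, so $\xi^*=\min\{1-\tau,2-3\tau\}$ for $\tau\le2/3$. A signal of order $n^{-1/2}$, for which (1) gives nothing, can be screened whenever $\xi<1/2$. If $\beta=n^{-\tau_0}$, the boundary for the background is $\tau_0=\max\{\tau,2\tau-1/2\}$.

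*Example 2* (one variable is categorical and the other continuous). Here $d=d_*=1$ and $\xi^*=\min\{1-\tau,10/3-9\tau/2\}$. The first two terms of (11) alone would allow $\tau<4/5$. The unknown marginal density lowers this limit to $20/27$.

*Example 3* (both $X$ and $Y$ are categorical). Here $d=0$ and $\xi^*=1-\tau$ for $\tau\le1$.

*Example 4* (grouped predictors). For $d_X=2$ and $d_Y=1$, all three pieces occur. They are $1-\tau$ up to $\tau=2/5$, then $2-7\tau/2$ up to $\tau=1/2$, and then $3-11\tau/2$, which vanishes at $6/11$.

## 4. Discussion

We have identified the optimal dimension exponent for screening by mutual information over Hölder balls, together with the level of background dependence that can be tolerated. The result also shows that a quantitative smoothness assumption is needed. If $s/d<\tau<1/2$, then $\xi^*(\tau)<1-2\tau$, and no procedure reaches the exponent $1-2\tau$ over a large Hölder ball.

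The exact logarithmic factors remain open, as does adaptation to unknown $s$ and $B$. The procedure is randomized and was designed to establish the boundary. We have not studied its numerical performance. Like other marginal methods, it cannot detect a predictor that is informative only jointly with others.

## Appendix

## A. Proofs of the Theoretical Results

We use Bernstein's inequality in the following form. Consider a sum of independent variables bounded by $K$, or the integral of a function bounded by $K$ against a Poisson process [27]. If its variance is $\nu$, then it lies within $C(\sqrt{\nu x}+Kx)$ of its mean with probability at least $1-2e^{-x}$. We also use the elementary inequality
$$x\le2y+2(\sqrt x-\sqrt y)^2\qquad(x,y\ge0). \tag{A.1}$$

Three lemmas precede the proof of Theorem 1.

**Lemma A.1.** *If two densities satisfy $v\le n^4v'$, then $\int v\log^j(v/v')\le CL^jH^2(v,v')$ for $j=1,2$. For every joint density $f\le B$,*
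$$H^2\le w\le CL(H^2+1/n),\qquad \int f\log^2(f/q)\le C\min\{1,\ L^2(H^2+1/n)\}.$$

*Proof.* For $0\le x\le n^4$,
$$x\log x-x+1\le CL(\sqrt x-1)^2,\qquad x\log^2x\le CL^2(\sqrt x-1)^2 .$$
This proves the first claim and handles the set $\{f\le n^4q\}$ in the second. By the Cauchy–Schwarz inequality,
$$\int f\sqrt{f/q}\le\sqrt B\Big(\int f/f_X\Big)^{1/2}\Big(\int f/f_Y\Big)^{1/2}\le\sqrt B .$$
For $x>n^4$ we have $\log x\le\log^2x\le\sqrt x/n$, so the set $\{f>n^4q\}$ contributes at most $\sqrt B/n$. The constant bound follows from $x\log^2x\le1+Cx^{3/2}$. The inequality $H^2\le w$ is standard. □

**Lemma A.2.** *Equation (3) has a unique measurable solution that is bounded and bounded away from zero. It satisfies*
$$g\ge\max(g_0,\eta/|Q|),\qquad \sigma_g\le g/\sqrt\eta,\qquad \int_Q(g-2g_0)_+\le\eta\dim V .$$

*Proof.* For an orthonormal basis $\phi$, we have $\sigma_g=|\phi|$, so $\int_Q\sigma_g^2/g=\dim V$. The function $\sigma_g$ is increasing in $g$ and satisfies $\sigma_{cg}=\sqrt c\,\sigma_g$. Also, $\sigma_1$ is bounded, and it is bounded away from zero because $1\in V$. Hence $g\mapsto g_0+\sqrt\eta\,\sigma_g$ is a contraction with factor $1/2$ for the complete metric $\sup|\log(g/g')|$. This gives existence and uniqueness.

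The bounds $g\ge g_0$ and $\sigma_g\le g/\sqrt\eta$ are immediate. If $\gamma=\inf g$, the choice $P=1$ gives $\sigma_g^2\ge\gamma/|Q|$. Thus $\gamma\ge\sqrt{\eta\gamma/|Q|}$, that is, $\gamma\ge\eta/|Q|$. Finally, $(g-2g_0)_+\le(g-g_0)^2/g=\eta\sigma_g^2/g$. □

**Lemma A.3.** *Apply Step 2 to a Poisson process of intensity $Nv$, where $v\in\{f,q,f_X,f_Y\}$ and $f\in\mathcal H(s,B)$. Write $b=b_{d'}$ and $\epsilon_Q=H_Q^2(v,\widehat v)$. Call a block bad if $\epsilon_Q>A_1L/n$. For suitable $A_1,A_2$, with probability at least $1-3e^{-2t}$,*
$$\sum_{Q\text{ bad}}\epsilon_Q\le\frac{Ct}n,\qquad \int(v-\bar v)_+\le\frac{Ct}n,\qquad H^2(v,\widehat v)+\int(\bar v-4A_2v)_+\le C\Big(b^s+\frac tn\Big).$$

*Proof.* Each $v$ belongs to $\mathcal H(s,C)$. On a block there are at most $e^{CL}$ candidate polynomials. Shifting and rounding a Taylor polynomial gives a candidate $P^*$ with $0<P^*-v\le Cb^s$. Therefore
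$$H_Q^2(v,P^*)\le\int_Q(P^*-v)\le CL/n .$$
For any candidate $P'$, apply Markov's inequality to the square root of its likelihood ratio against $P^*$. This gives
$$\begin{aligned}P(\widehat v=P'\text{ on }Q)&\le\exp\Big\{N\int_Qv\big(\sqrt{P'/P^*}-1\big)-\frac N2\int_Q(P'-P^*)\Big\}\\&\le\exp\Big\{-\frac N2H_Q^2(P',P^*)+N\int_Q(P^*-v)\Big\}\le\exp\Big\{-\frac N4H_Q^2(P',v)+CL\Big\}.\end{aligned}$$
Summing over the candidates gives $E\exp(N\epsilon_Q/4)\le e^{CL}$. For large $A_1$, it follows that
$$E\exp\big(N\epsilon_Q1\{Q\text{ bad}\}/8\big)\le1+1/n .$$
The blocks are independent, and there are at most $n$ of them. Markov's inequality now proves the first assertion. The number of blocks is also at most $Cnb^s/L$, which gives the bound on $H^2(v,\widehat v)$.

Let $\eta=L/n$ and $g=\mathcal R_\eta\widehat v$. On a block that is not bad, put $x=\|P^*-\widehat v\|_g/\sqrt\eta$. Lemma A.2 gives $|P^*-\widehat v|\le xg$, and hence $P^*\le(1+x)g$. Consequently,
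$$C\eta\ge H_Q^2(P^*,\widehat v)=\int_Q\frac{(P^*-\widehat v)^2}{(\sqrt{P^*}+\sqrt{\widehat v})^2}\ge\frac{x^2\eta}{4(1+x)} .$$
Thus $x\le C$, and $v\le A_2g=\bar v$ for a suitable $A_2\ge2$. On a bad block, (A.1) gives $\int_Q(v-\bar v)_+\le2\epsilon_Q$. This proves the second assertion.

On every block,
$$\int_Q(g-4v)_+\le\int_Q(g-2\widehat v)_++2\int_Q(\widehat v-2v)_+\le C\eta+4\epsilon_Q .$$
Summing over the blocks proves the last assertion. □

**Proof of Theorem 1.** Fix $k$ and drop it from the notation. Step 1 needs $n/2$ observations on average, and it needs more than $n$ with probability at most $e^{-c_0n}$.

If $2t>c_0n$, then (7) and (8) hold for large $C_1$, because $0\le\widehat u\le1$, $0\le\widehat w\le L$, and $w\le C$. Otherwise, at a cost of $e^{-2t}$ in probability, we may treat the six samples as independent Poisson processes. We condition on $\Phi_0,\Psi_0$ and assume that the conclusions of Lemma A.3 hold for all four densities.

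*The strong blocks.* Let $\epsilon_Q^*$ be the larger of the errors $\epsilon_Q$ for $f$ and for $q$. Then
$$|H_Q(\widehat f,\widehat q)-H_Q|\le2\sqrt{\epsilon_Q^*}.$$
The values $\epsilon_Q^*$ that exceed $A_1L/n$ sum to at most $Ct/n$. On a strong block with $\epsilon_Q^*\le A_1L/n$, the two distances agree within a factor of two. Hence
$$T_0\le C(H^2+t/n),\qquad H_{W^c}^2\le C(T_0+t/n). \tag{A.2}$$
A block in $W$ satisfies $H_Q^2\le36\max(A_1L/n,\epsilon_Q^*)$. Therefore
$$\sum_{\text{blocks }Q\subset W}H_Q^2\,1\{H_Q^2>36A_1L/n\}\le Ct/n,\qquad H_W^2\le C(\delta+t/n). \tag{A.3}$$

*The weight.* Fix an admissible $h$. Write $a=h^s$, $\Lambda=\Lambda_h$, $\kappa=\Lambda/\delta\le1$, and $\Delta=f-q$. Admissibility gives
$$a\ge t/n,\qquad h^{s+d/2}\ge L\sqrt t/n,\qquad h^{2s+d/2}\ge\lambda\sqrt t/n .$$
Since also $h\le b_d$ and $\Lambda\le\delta$, we obtain
$$\eta\le\frac Ln,\qquad h^{-d}\le n^2,\qquad \frac{\sqrt{th^{-d}}}n+tM\le\frac{Ca^2}\Lambda . \tag{A.4}$$

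By Lemma A.3, each marginal envelope is at most a constant times its density, plus a nonnegative function of integral at most $C\Lambda$. The same is then true of their product relative to $q$. It is also true of $\kappa\bar f$ relative to $f$, because $\kappa\delta=\Lambda$. The values of $\eta$ sum to $\Lambda$ over the cells, so Lemma A.2 gives a constant $C'$ with
$$G\ge\Lambda,\qquad \int\{G-C'(f+q)\}_+\le C\Lambda . \tag{A.5}$$

Next, let $\varrho=(q-\bar f_X\otimes\bar f_Y)_++(f-\bar f)_+$. Its first term is at most $(f_X-\bar f_X)_+\otimes f_Y+f_X\otimes(f_Y-\bar f_Y)_+$. Therefore
$$\int\varrho\le Ct/n,\qquad q\le G+\varrho,\qquad f+q\le G/\kappa+\varrho . \tag{A.6}$$

Write $\varrho_Q=\int_Q\varrho$. Call an $h$-cell $Q\subset W$ *regular* if $H_Q^2\le36A_1L/n$ and $\varrho_Q\le L/n$. A cell that violates the first condition lies in a block that violates it. By (A.3) and (A.6), there are at most $Ct/L$ irregular cells in $W$, and their values $H_Q^2$ sum to at most $Ct/n$.

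*The signal.* Define
$$\theta_Q=EZ_Q^{(j)}=\int_Q\frac{\phi\Delta}G,\qquad \chi_Q^2=\int_Q\frac{\Delta^2}G,\qquad S=\sum|\theta_Q|^2,\qquad \chi^2=\sum\chi_Q^2 .$$
Here and below, sums over cells run over the regular cells. The vector $\theta_Q$ lists the coefficients of the orthogonal projection of $\Delta$ onto $V$. On each cell, $\Delta$ is uniformly within $Ca$ of a member of $V$, and $G\ge\Lambda$. Hence
$$S\le\chi^2\le S+Ca^2/\Lambda . \tag{A.7}$$

Put $\zeta=|\sqrt f-\sqrt q|$, so that $\zeta^2\le\min\{|\Delta|,\Delta^2/(f+q)\}$. Where $G\le2C'(f+q)$, we have $\zeta^2\le2C'\Delta^2/G$. On the complementary set, $G$ has integral at most $C\Lambda$ by (A.5), and we bound $\int|\Delta|$ by the Cauchy–Schwarz inequality. Adding the irregular cells gives
$$H_W^2\le C\big(\chi^2+\sqrt\Lambda\,\chi+t/n\big). \tag{A.8}$$

The next estimates all use
$$\int_Q|\phi|^2/G=\dim V,\qquad |\phi|/G\le\eta^{-1/2}. \tag{A.9}$$
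Where $\varrho\le G/\kappa$, (A.6) gives $|\Delta|\le\zeta\sqrt{2(f+q)}\le2\zeta\sqrt{G/\kappa}$. Elsewhere it gives $|\Delta|\le2\varrho$. Thus $|\theta_Q|\le CH_Q/\sqrt\kappa+2\varrho_Q/\sqrt\eta$. Since $\sum\varrho_Q^2\le CLt/n^2$, (A.4) yields
$$S\le C(H^2/\kappa+tM)\le C(\delta H^2+a^2)/\Lambda . \tag{A.10}$$

*The fluctuations.* On a regular cell, let
$$\nu_Q=E|Z_Q^{(j)}-\theta_Q|^2=\frac1N\int_Q\frac{|\phi|^2(f+q)}{G^2}.$$
From $q\le G+\varrho$, $|\Delta|\le\zeta^2+2\zeta\sqrt q$, and (A.1), we have
$$|\Delta|\le2\zeta\sqrt G+2\zeta^2+\varrho,\qquad f+q\le3G+3\varrho+2\zeta^2,\qquad f+q\le2G+2\varrho+|\Delta| .$$
Together with (A.9), regularity, and $\eta\le L/n$, these three inequalities give, respectively,
$$|\theta_Q|\le\frac{CL}{n\sqrt\eta},\qquad \nu_Q\le\frac{CL}{n^2\eta},\qquad \nu_Q\le\frac Cn\Big(1+\frac{\varrho_Q}\eta+\frac{\chi_Q}{\sqrt\eta}\Big). \tag{A.11}$$

Each coordinate of $Z_Q^{(j)}$ is a Poisson integral with integrand bounded by $1/(N\sqrt\eta)$. By Bernstein's inequality and the first two bounds in (A.11), $|Z_Q^{(j)}|\le CL/(n\sqrt\eta)$ except with probability $n^{-4}/2$. We fix $A_3\ge1$ so large that $P(|U_Q|>M)\le n^{-4}$.

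We have $EU_Q=|\theta_Q|^2$ and $EU_Q^2\le(\nu_Q+|\theta_Q|^2)^2\le CM^2$. Truncation therefore changes each mean by at most $CMn^{-2}$, and by (A.4) it changes their sum by at most $CM$. It does not increase variances. By (A.11),
$$\sum\operatorname{Var}U_Q\le\sum\big(\nu_Q^2+2\nu_Q|\theta_Q|^2\big)\le C\big(h^{-d}/n^2+tM^2+M\chi^2\big).$$

The cells are independent, and the irregular ones contribute at most $CtM$ to the truncated sum. Hence, with probability at least $1-2e^{-2t}$,
$$|T_h-S|\le C\Big(\frac{\sqrt{th^{-d}}}n+tM+\sqrt{tM}\,\chi\Big)\le\frac S2+\frac{Ca^2}\Lambda ,$$
where the last step uses (A.4) and (A.7). Combining this with (A.7), (A.8), and (A.10), and using $t/n\le a\le\Lambda$, we obtain
$$H_W^2\le C\big(T_h+\sqrt{\Lambda T_h}+a\big),\qquad T_h\le C(\delta H^2+a^2)/\Lambda . \tag{A.12}$$

*Proof of (7).* Suppose that (A.12) holds for every admissible $h$. There are at most $CL$ such values. Then (A.2), (A.3), (A.12), and $H^2\le2$ give $H^2\le C(\widehat u+t/n)$. Lemma A.1 gives the left side of (7).

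For the right side, let $z=\max\{Lr_n(t),\sqrt{\delta H^2}\}$. If $z\ge\delta$, then $\widehat u\le T_0+z$. Otherwise, the smallest dyadic $h$ with $h^s\ge z$ is admissible and has $a\le2^sz$. For this $h$, (A.12) gives $T_h\le Ca^2/\Lambda$, so $\widehat u\le T_0+Cz$. The right side of (7) follows from (A.2), $H^2\le w$, and $\delta\le L\delta_n$.

*Proof of (8).* Let $v\in\{f,f_X,f_Y\}$. The function $\sqrt{\widetilde v}$ is the point of the unit sphere of $L^2$ nearest to $\sqrt{\widehat v+1/n}$. Hence
$$H^2(v,\widetilde v)\le4H^2(v,\widehat v+1/n)\le C(\delta+t/n).$$
Also $n^{-3}\le\widetilde v\le n^3$, so the integrand $\iota$ in (6) is bounded by $9L$. Write
$$\iota=\log\frac fq-\log\frac f{\widetilde f}+\log\frac{f_X}{\widetilde f_X}+\log\frac{f_Y}{\widetilde f_Y}.$$
Lemma A.1 gives
$$\Big|\int f\iota-w\Big|\le CL(\delta+t/n),\qquad \int f\iota^2\le C\{\min(1,L^2w)+L^2(\delta+t/n)\}.$$
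Bernstein's inequality now gives (8), except with probability $2e^{-2t}$. Truncation to $[0,L]$ can only reduce the error.

The exceptional events have total probability at most $CLe^{-2t}\le e^{-t}$, since $t\ge L$. This proves (i).

For (ii), take $C_1\ge1$ and $C_2=3C_1^2$. By (9), inequality (7) implies $k\in\widehat D$ if $w_k\ge\alpha$, and $k\notin\widehat D$ if $w_k\le\beta$. If (7) holds for all $k$, then $|\widehat D|\le m$ by (C3), so $\widehat D\subseteq\widehat D^*$. Union bounds over $D$ and over all predictors finish the proof. □

**Proof of Theorem 2.** Put $t=\log p$, and denote the three terms in (2) by $r_1,r_2,r_3$.

*Reduction to one pair.* For each term in (10), we construct priors $\Pi_0,\Pi_1$ on densities of a pair. Under $\Pi_0$ we have $w\le\beta$. Under $\Pi_1$, $w$ is at least a constant times that term. Let $P_0,P_1$ be the corresponding mixture laws of $n$ observations.

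With one exception, all densities in a construction have the same $Y$-marginal. We then generate the predictors conditionally independently given $Y$, using an independent draw from $\Pi_1$ for predictor $k$ and from $\Pi_0$ for each of the others. The exception is the third construction when $d_Y>d_X$. There $X$ is uniform and independent of $Y$ under $\Pi_0$. We draw the density of $(X_k,Y)$ from $\Pi_1$ and take the other predictors uniform and independent of everything else.

Call the law of the full sample $\mathbb P_k$. Let $\mathbb P_0$ be the law obtained by replacing $\Pi_1$ with $\Pi_0$. In both cases $\mathbb P_0$ does not depend on $k$, and $(\mathbb P_k,\mathbb P_0)$ is the image of $(P_1,P_0)$ under a single Markov kernel.

Let $E_k=\{k\in\widetilde D,\ |\widetilde D|\le\sqrt p\}$. Since $\sum_k\mathbb P_0(E_k)\le\sqrt p$, some $k$ has $\mathbb P_0(E_k)\le p^{-1/2}$. For this $k$,
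$$\mathbb P_k(E_k)\le\min\Big\{p^{-1/2}+\mathrm{TV}(P_0,P_1),\ \Big(p^{-1/2}\int\frac{dP_1^2}{dP_0}\Big)^{1/2}\Big\}.$$
Some distribution in the mixture obeys the same bound. It therefore suffices to prove
$$\int dP_1^2/dP_0\le16p^{1/4}\qquad\text{or}\qquad\mathrm{TV}(P_0,P_1)=o(1). \tag{A.13}$$

Below, smooth bumps of width $h$ have disjoint supports and heights at most $h^s$. All the densities therefore lie in a fixed ball $\mathcal H(s,B_0)$.

*First construction: the term $r_1$.* Compare the uniform density with $1+\vartheta\psi^X(x)\psi^Y(y)$. Here $\psi^X,\psi^Y$ are fixed nonzero smooth functions with mean zero, bounded by one, and $\vartheta^2=t/(4n)$. Then $w\ge H^2\ge c\vartheta^2$, and the second moment in (A.13) is at most $(1+\vartheta^2)^n\le p^{1/4}$.

If $d=0$, then $r_n(t)=r_1$. Moreover, when the second term attains the maximum in (10), we must have $\beta<\delta_n$, and here $\delta_n=1/n$. This settles $d=0$, so assume $d\ge1$ from now on.

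Let $\mathcal S\subset\mathcal X$ be $[0,1/2]^{d_X}$, or a single category if $d_X=0$. Fix a smooth density $g_*$ on $\mathcal X$ that vanishes on $\mathcal S$, and set
$$f_a(x,y)=a+(1-a)g_*(x).$$

For the next two constructions only, interchange the variables if necessary so that $d_X=d_*$. Let $a=h^s$. Partition $\mathcal S\times\mathcal Y$ into products $R$ of an $h$-cube in $\mathcal S$ and an $h$-cube in $\mathcal Y$, using all of $\mathcal Y$ if it is finite. On each $R$, place a rescaled copy $\psi_R$ of a fixed smooth product bump, bounded by one, whose two factors have mean zero. Then $\int\psi_R^2\asymp h^d$.

*Second construction: the term $r_2$.* Compare $f_a$ with $f_a+a\sum_R\omega_R\psi_R$, where the $\omega_R$ are independent random signs. The marginals are unchanged, and $w\ge H^2\ge ca$. With $\omega'$ an independent copy of $\omega$,
$$\int\frac{dP_1^2}{dP_0}=E\Big(1+a\sum_R\omega_R\omega_R'\int\psi_R^2\Big)^n\le\prod_R\cosh(Cnah^d)\le\exp(Cn^2h^{2s+d}).$$
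Take the largest dyadic $h$ for which the last exponent is at most $t/4$. Then $a\asymp r_2$.

*Third construction: the term $r_3$.* Let $b$ be the largest dyadic number with $nb^{s+d_*}\le1$, and put $\lambda_0=b^s$. Since $r_3^{(4s+d)/(2s)}\asymp\lambda_0\sqrt t/n$, the inequality $r_3\ge\lambda_0$ would imply $r_3\le Cr_2$. We may therefore assume $r_3<\lambda_0$. Take the largest dyadic $h$ with $n^2h^{4s+d}\le c_1\lambda_0^2t$. For a small constant $c_1$, we have $h\le b/4$ and $a\asymp r_3$.

Partition $\mathcal S$ into $b$-cubes $K$. Let $0\le\varphi_K\le1$ be a rescaled smooth bump supported in $K$ and equal to one on the concentric cube $K'$ of side $b/2$. With independent Bernoulli$(1/2)$ variables $I_K$, set
$$F_0=f_a+\lambda_0\sum_KI_K\varphi_K(x),\qquad F_1=F_0+a\sum_K(1-I_K)\sum_{R\subset K'\times\mathcal Y}\omega_R\psi_R .$$
These functions have the same marginals and the same total mass, which lies in $[1,2]$. Let $\Pi_0$ be the law of the normalized $F_0$, which is a product density. Let $\Pi_1$ be the law of the normalized $F_1$, conditioned on at least half of the $I_K$ being zero. Then $w\ge H^2\ge ca$ under $\Pi_1$.

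Let $\widetilde P_i$ be the unconditioned mixture of Poisson processes with intensity $2nF_i$. Consider the map that extracts $n$ points in random order whenever there are that many. The conditioning event has probability at least $1/2$, and so does the event of having $n$ points, whatever the intensity. Thus $P_1$ is at most four times the image of $\widetilde P_1$, while the image of $\widetilde P_0$ is at most $P_0$. By data processing,
$$\int dP_1^2/dP_0\le16\int d\widetilde P_1^2/d\widetilde P_0 .$$

The last integral factors over the strips $K\times\mathcal Y$. On one strip, write $\mathsf P_\mu$ for the Poisson law with intensity $\mu$, and put
$$\mu=2na,\qquad \nu=2n(a+\lambda_0\varphi_K),\qquad \gamma_\omega=2na\sum_{R\subset K'\times\mathcal Y}\omega_R\psi_R,\qquad \mathsf P'=E_\omega\mathsf P_{\mu+\gamma_\omega}.$$
The two laws on the strip are $(\mathsf P_\nu+\mathsf P')/2$ and $(\mathsf P_\nu+\mathsf P_\mu)/2$. We use the identity
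$$\int\frac{d\mathsf P_{\mu_1}\,d\mathsf P_{\mu_2}}{d\mathsf P_\nu}=\exp\int\frac{(\mu_1-\nu)(\mu_2-\nu)}\nu .$$
The functions $\mu,\nu$ do not depend on $y$, and $\gamma_\omega$ integrates to zero in $y$. So the chi-square divergence between the two laws is at most
$$\int\frac{(d\mathsf P'-d\mathsf P_\mu)^2}{d\mathsf P_\nu}=e^{\int(\nu-\mu)^2/\nu}\Big(Ee^{\int\gamma_\omega\gamma_{\omega'}/\nu}-1\Big).$$

Here $\int(\nu-\mu)^2/\nu\le2n\lambda_0b^{d_*}\le2$. The expectation is a product of at most $b^{d_*}h^{-d}$ factors, each at most $\cosh(Cna^2h^d/\lambda_0)$. It is therefore at most $e^x$, where $x=Cb^{d_*}n^2a^4h^d/\lambda_0^2$. Each strip contributes a factor at most $1+e^2(e^x-1)\le\exp(e^2x)$. There are at most $b^{-d_*}$ strips, so for small $c_1$,
$$\int d\widetilde P_1^2/d\widetilde P_0\le\exp(Cn^2h^{4s+d}/\lambda_0^2)\le p^{1/4}.$$
This proves (A.13).

*Fourth construction: the background term.* Restore the original roles of $X$ and $Y$. As noted above, we may assume $\beta<\delta_n$. Put $a=c_2\sqrt{\delta_n\beta}/L^2$, with $c_2$ small. We may also assume $a\ge1/n$, since otherwise the first construction applies.

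Let $h$ be the largest dyadic number with $2nh^{s+d}\le1$. Put $J=\lceil L\rceil$ and $z=h^s/J^2$, so that $a/z\le Cc_2$.

Consider the divided difference at the nodes $0$, $\pm a/2$, and $x_j=j^2z$ for $1\le j\le J$. It is a signed measure that annihilates all polynomials of degree at most $J+1$. Normalize its weight at $0$ to be $-1$. Its weights at $\pm a/2$ are then $\frac12\prod_j(1\mp a/(2x_j))^{-1}$. Its weight at $x_j$ has absolute value
$$\frac{a^2/4}{x_j^2-a^2/4}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{a^2/4}{x_j^2-a^2/4}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le\frac{a^2}{x_j^2}.$$
Let $\pi_1$ and $\pi_0$ be its normalized positive and negative parts. They have the same first $J+1$ moments. For small $c_2$,
$$\pi_1(\{a/2\})\ge\tfrac14,\qquad \pi_1(\{-a/2\})\ge\tfrac14,\qquad E_{\pi_0}|\theta|\le Ca^2/z . \tag{A.14}$$

On the $h$-cells $Q\subset\mathcal S\times\mathcal Y$, place identical rescaled smooth bumps $0\le\varphi_Q\le1$. Define
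$$u_Q(x,y)=\varphi_Q(x,y)-g_*(x)\int\varphi_Q(x',y)\,dx',\qquad f_\theta=f_a+\sum_Q\theta_Qu_Q .$$
For $\theta_Q\in[-a/2,h^s]$, the function $f_\theta$ is a density with uniform $Y$-marginal. Moreover $|\log(f_\theta/f_a)|\le CL$ and $\|u_Q\|_1\le2h^d$. Draw the $\theta_Q$ independently from $\pi_0$, or independently from $\pi_1$.

Mutual information is at most the Kullback–Leibler divergence from any product density. Hence
$$w\le\int f_\theta\log(f_\theta/f_a)\le\int(f_\theta-f_a)\log(f_\theta/f_a)\le CLh^d\sum_Q|\theta_Q| .$$
Under $\pi_0$, the mean of the last expression is at most $CLa^2/z\le C\beta/L$. Thus $w\le\beta$ with probability $1-o(1)$.

Under $\pi_1$, form at least $ch^{-d}$ disjoint pairs of cells, such that the two cells of a pair have the same projection on $\mathcal X$. The product of the marginals of $f_\theta$ does not depend on $y$. So a pair with coefficients $a/2$ and $-a/2$ contributes to $H^2$ at least
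$$\frac a2\int_Q\Big(\sqrt{1+\varphi_Q/2}-\sqrt{1-\varphi_Q/2}\Big)^2\ge cah^d .$$
By (A.14) and Chebyshev's inequality, $w\ge H^2\ge ca$ with probability $1-o(1)$.

Finally, change the law of one coefficient $\theta_Q$ at a time. With the other coefficients fixed, $f_\theta^{\otimes n}$ is a polynomial in $\theta_Q$ whose $j$th coefficient has $L^1$ norm at most $\binom nj(2h^d)^j$. Recall that $|\theta_Q|\le h^s$ and $2nh^{s+d}\le1$. By moment matching, each change moves the mixture by at most $2\sum_{j>J+1}1/j!$ in $L^1$. There are at most $Cn$ cells, so the two mixtures are within $Cn/J!=o(1)$ in total variation.

Define $\Pi_0$ and $\Pi_1$ by conditioning on $w\le\beta$ and on $w\ge ca$, respectively. This changes each mixture by $o(1)$, uniformly in $\beta$, and proves (A.13). □

**Proof of Corollary 1.** For $t=n^\xi$, each term of (2) is polynomially smaller than $n^{-\tau}$ when $\xi$ is below the corresponding term of (11), and polynomially larger when $\xi$ is above it. Likewise, $\sqrt{\delta_n\beta}$ is polynomially smaller than $n^{-\tau}$ when $\tau_0>2\tau-s/(s+d)$, and polynomially larger under the reverse inequality. Hence, for large $n$, (9) holds with $t=n^{\xi'}$ in case (a), and (10) holds in case (b). □

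**Proof of Remark 1.** The transformation leaves mutual information unchanged. On a cube $U$ of side two centered at $z$, the tail condition gives $\|f\|_{L^1(U)}\le Ce^{-c|z|^2}$. For noninteger $s'<s$, the standard interpolation inequality
$$\|f\|_{C^{s'}(U)}\le C\|f\|_{C^s(U)}^{1-\vartheta}\|f\|_{L^1(U)}^{\vartheta}$$
holds with some $\vartheta>0$. So the local $C^{s'}$ norms of $f$ have Gaussian decay. The derivatives of the inverse transformation grow only polynomially in $|z|$, so the same decay holds for the transformed density on the image of $U$.

If two preimages are more than one apart in the maximum norm, their images are at least $c(1+|z|)^{-2}$ apart, where $z$ is the preimage of smaller norm. The local bounds therefore give a global bound in $\mathcal H(s',B')$. The conditions of Corollary 1(a) are strict and continuous in $s$, so they hold for $s'$ close to $s$. □
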